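# Thompson Variable Selection Is No-Regret under Arbitrary Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thompson Variable Selection (TVS) updates a beta posterior for each variable as if its rewards were independent and identically distributed. In practice they change with the other variables in the model and with the data batch. We ask what the unmodified algorithm guarantees when nothing is assumed about the rewards. Its expected regret turns out to be always sublinear, although it uses neither importance weights nor forced exploration. With inclusion threshold $c$, the worst-case regret per variable over $T$ rounds is $(\kappa+o(1))\,T/\log T$, where $\kappa=(1-c)\log\frac1{1-c}$. If the reward probabilities are fixed in advance, the worst case has exact order $T/(\log T\,\log\log T)$. These are also the adversarial regret rates of ordinary Thompson sampling for the one-armed bandit. As an application, TVS recovers the true model whenever the omitted signals are rewarded on average, even if each of them can be masked by other covariates.

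**Keywords:** *Adversarial Bandits, Apple Tasting, Masking, Regret, Thompson Sampling, Variable Selection*

## 1 Variable Selection with Unstable Rewards

Whether a predictor looks important depends on which other predictors are fitted with it. A signal can be masked by a correlated covariate, and a noise variable can stand in for a missing signal. In a data stream, both effects may drift. A method that learns from many small fits must therefore combine verdicts reached under different conditions.

Thompson Variable Selection, proposed by Liu and Ročková (2020), is such a method. Each of $p$ variables carries a count $s_i$ of successes and a count $f_i$ of failures. In round $t$ it draws from $\mathrm{Beta}(s_i+1,f_i+1)$, and it enters the subset $\mathcal S_t$ if the draw is at least a threshold $c\in(0,1)$. A learner such as BART is fitted on $\mathcal S_t$ and gives each member a binary reward, which updates its counts. The choice $c=1/2$ corresponds to the median probability model.

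For rewards that depend on the subset, Liu and Ročková assume *strong identifiability*. This requires each signal to be rewarded with probability above $1/2+\alpha$, and each noise variable with probability below $1/2-\alpha$, in every subset containing it. It rules out both masking and substitution.

We ask what is left when the assumption is dropped altogether. One might expect linear regret, since the beta posterior is misspecified and a discarded variable is hardly ever observed again. We prove three results to the contrary.

1. The worst-case expected regret per variable is $(\kappa+o(1))T/\log T$. For the median probability rule, $\kappa=\frac12\log 2$.
2. If the reward probabilities cannot react to the algorithm, the worst case is smaller by a factor of exact order $\log\log T$.
3. Logarithmic regret and model recovery hold under an averaged identifiability condition that permits masking.

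Section 2 reviews earlier work. Section 3 reduces TVS to a one-armed problem and derives an exact formula for its regret. Section 4 states the two rates, Section 5 treats model recovery, and Section 6 discusses limitations. The longer proofs are in the Appendix.

## 2 Apple Tasting Revisited

In *apple tasting* (Helmbold et al., 2000), a player repeatedly accepts or rejects an item and sees its binary label only on acceptance. This is a bandit with one unknown arm and one known arm. Its adversarial minimax regret has order $\sqrt T$ (Antos et al., 2013). Adversarial algorithms usually divide each observed reward by the probability of observing it (Auer et al., 2002). Zimmert and Marinov (2024) show that a purpose-built multiplicative update can avoid this division.

Most guarantees for Thompson sampling under partial feedback rely on a correct model. Agrawal and Goyal (2012, 2013) and Wang and Chen (2018) assume identically distributed rounds. The odds against playing an arm, our main object, are already central in Agrawal and Goyal (2013). Grant and Leslie (2021) bound the Bayesian regret for logistic apple tasting. Sellke and Valiant (2026) bound the number of mistakes for general observation processes, on average under the prior.

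With full information, Thompson sampling is known to withstand an adversary (Gopalan, 2013; Terenin and Negrea, 2025). The closest work is by Lewi, Kaplan and Mansour (2020). They study the same thresholded beta draw when *every* label is revealed, and show that its worst-case regret has order $\sqrt T$. Their swapping lemma compares the two orders in which a success and a failure can arrive. Our Lemma 1 is a counterpart for censored feedback.

With bandit feedback, the evidence has been negative. Zimmert and Seldin (2021) report experiments with several unknown arms in which Thompson sampling has almost linear regret. We know of no earlier sublinear adversarial bound for the beta–Bernoulli algorithm under censored feedback. The feature of TVS that we exploit is that each variable competes against a *known* threshold.

## 3 Each Variable as a One-Armed Bandit

### 3.1 The Local Regrets

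Let $\mathcal F_t$ be the history through round $t$. Given $\mathcal F_{t-1}$, the beta draws of round $t$ are independent. A *feedback rule* is any family of $\mathcal F_{t-1}$-measurable numbers $\theta_{it}(\mathcal S)\in[0,1]$, $i\in\mathcal S$, such that a member $i$ of $\mathcal S_t$ is rewarded with probability $\theta_{it}(\mathcal S_t)$ given $\mathcal F_{t-1}$ and $\mathcal S_t$. Rewards of different variables may be dependent. The rule is *oblivious* if the $\theta_{it}$ are nonrandom and do not depend on $\mathcal S$.

Up to a constant factor, the expected reward in Liu and Ročková (2020) is $r_t(\mathcal S)=\sum_{i\in\mathcal S}\{\theta_{it}(\mathcal S)-c\}$. We define the false-negative and false-positive regrets of variable $i$ by

$$
\mathrm{FN}_i(T)=\mathbb E\sum_{t\le T}\mathbb I(i\notin\mathcal S_t)\{\theta_{it}(\mathcal S_t\cup i)-c\},\qquad
\mathrm{FP}_i(T)=\mathbb E\sum_{t\le T}\mathbb I(i\in\mathcal S_t)\{c-\theta_{it}(\mathcal S_t)\}.
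$$

When the $\theta_{it}$ do not depend on $\mathcal S$, these determine the regret against the best fixed model:

$$
\max_{\mathcal S}\ \mathbb E\sum_{t\le T}\{r_t(\mathcal S)-r_t(\mathcal S_t)\}=\sum_{i=1}^p\max\{\mathrm{FN}_i(T),\mathrm{FP}_i(T)\}.\tag{1}
$$

Fix a variable and drop the index $i$. Put $I_t=\mathbb I(i\in\mathcal S_t)$, and call round $t$ *played* if $I_t=1$. In a played round let $\gamma_t$ be the reward. Otherwise let $\gamma_t$ be an unobserved Bernoulli variable with mean $\theta_{it}(\mathcal S_t\cup i)$. Given $\mathcal F_{t-1}$, the indicator $I_t$ is independent of $\mathcal S_t\setminus i$, and hence of $\gamma_t$. With $g_t=\gamma_t-c$,

$$
\mathrm{FN}(T)=\mathbb E\sum_{t\le T}(1-I_t)g_t,\qquad \mathrm{FP}(T)=-\mathbb E\sum_{t\le T}I_tg_t .
$$

### 3.2 The Regret Identity

For a state $(s,f)$, write $n=s+f$ and $x=cn-s$, and let $\theta\sim\mathrm{Beta}(s+1,f+1)$. Define

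$$
W=\frac1{\mathbb P(\theta\ge c)},\qquad Q=W-1,\qquad m_+=\mathbb E[\theta\mid\theta\ge c],\qquad \rho=\frac{m_+-c}{1-m_+}.
$$

Thus $W$ is the mean waiting time for the next play, and $Q$ is the odds against playing. With $d(s,f)=Q(s,f)-Q(s+1,f)$, set

$$
V(s,f)=(1-c)\sum_{k\ge0}Q(s+k,f),\qquad H(s,f)=\sum_{k\ge0}(d\rho)(s+k,f).
$$

Both series converge by Lemma 2 in the Appendix. The quantity $V$ is the further false-negative regret that would accrue if all future rewards were one. A subscript $t$ means evaluation at the state after round $t$, and $\Delta V_t=V_t-V_{t-1}$.

**Lemma 1.** *Let $B_t=\sum_{j\le t}I_j(1-\gamma_j)H_{j-1}$. For every feedback rule,*

$$
\mathrm{FN}(T)=V_0-\mathbb EV_T+\mathbb EB_T.\tag{2}
$$

*Moreover, with $G_t=\sum_{j\le t}g_j$ and the martingale $M_t=\sum_{j\le t}(1-I_jW_{j-1})g_j$,*

$$
V_t+x_t=V_0-G_t+M_t+B_t.\tag{3}
$$

*Proof.* Let $m_-=\mathbb E[\theta\mid\theta<c]$. By Bayes' rule, a success multiplies $Q$ by $m_-/m_+$ and a failure multiplies it by $(1-m_-)/(1-m_+)$. Hence $d=Q(m_+-m_-)/m_+>0$ and

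$$
(1-c)\{Q(s,f+1)-Q(s,f)\}=\frac{(1-c)m_+}{1-m_+}\,d=(c+\rho)d .
$$

Summing along the row $\{(s+k,f):k\ge0\}$ shows that a failure raises $V$ by $cQ+H$. A success lowers $V$ by $(1-c)Q$. Therefore $\Delta V_t=-I_tQ_{t-1}g_t+\Delta B_t$. The variables $I_tQ_{t-1}$ and $1-I_t$ have the same conditional mean and are conditionally independent of $g_t$, which gives (2). Adding $\Delta x_t=-I_tg_t$ gives (3). ∎

By (3), the two counts encode an estimate of the cumulative reward $G_t$ over *all* rounds, including the unobserved ones. Thompson sampling thus performs importance weighting implicitly, with bias $B_t$. A familiar special case is a run of zeros with $c=1/2$. Then $W=2^{f+1}$, and $f$ is the approximate counter of Morris (1978) for the elapsed time.

## 4 Regret Analysis

Throughout, $C$, $\eta>0$ and the constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $c$. Recall that $\kappa=(1-c)\log\frac1{1-c}$.

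**Theorem 1.** *For every feedback rule, every $T$ and every $0<\varepsilon<1-c$,*

$$
\mathrm{FN}(T)\le\varepsilon\,(T-\mathbb En_T)+C\varepsilon^{-8}e^{\kappa/\varepsilon},\tag{4}
$$

$$
\mathrm{FP}(T)\le\Big(\tfrac12\,\mathbb En_T\,\log\tfrac{T+1}{1-c}\Big)^{1/2}.\tag{5}
$$

*As $T\to\infty$, the supremum over all feedback rules satisfies*

$$
\sup\mathrm{FN}(T)=(\kappa+o(1))\,\frac T{\log T}.
$$

*The lower bound is attained by rules that depend only on $t$ and the variable's own counts.*

*Proof.* See Appendix B.

The extremal rule can be applied to all variables at once. The worst case of (1) is therefore $(\kappa+o(1))\,pT/\log T$, uniformly in $p$.

That rule reacts to the algorithm, as rewards do when they depend on previously selected subsets. A drifting data stream need not react in this way, and the rate then changes.

**Theorem 2.** *As $T\to\infty$, the supremum over oblivious feedback rules satisfies*

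$$
\sup\mathrm{FN}(T)\asymp\frac T{\log T\,\log\log T}.
$$

*The lower bound is attained by a deterministic reward sequence with two change points.*

*Proof.* See Appendix C.

Here is the intuition for the two rates. A variable can be pushed to $W\approx T$ with only about $\log T$ plays, and the bias then grows by about $1/\log T$ per round. By (2), this bias becomes regret only if $\mathbb EV_T$ is smaller still, so the variable must be readmitted by time $T$ with very high probability. A reacting rule ensures this by watching $W$. An oblivious rule has to make the waiting times concentrate. That takes about $\log T(\log\log T)^2$ plays, which divides the bias by $\log\log T$.

## 5 The Bounds in Action

### 5.1 Recovery under Masking

Inequality (4) holds however often a variable's reward probability crosses the threshold. It can therefore be summed over signals that take turns being masked.

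**Assumption 1** (collective identifiability). There are a set $\mathcal S^\star$, weights $\omega_i\ge1$ for $i\in\mathcal S^\star$, and $0<\alpha\le\min(c,1-c)$ such that, almost surely, for all $t$ and $\mathcal S$:

(i) $\sum_{i\in\mathcal S^\star\setminus\mathcal S}\omega_i\{\theta_{it}(\mathcal S\cup i)-c-\alpha\}\ge0$;

(ii) $\theta_{jt}(\mathcal S)\le c-\alpha$ whenever $\mathcal S\supseteq\mathcal S^\star$ and $j\in\mathcal S\setminus\mathcal S^\star$.

Strong identifiability implies this assumption with $c=1/2$. Condition (i) constrains only an average over the omitted signals. Condition (ii) places no restriction on subsets that miss a signal. Let $\widehat{\mathcal S}_t=\{i:(s_{it}+1)/(n_{it}+2)\ge c\}$ be the model reported by TVS.

**Theorem 3.** *Under Assumption 1,*

$$
b:=\mathbb E\sum_{t=1}^\infty|\mathcal S^\star\setminus\mathcal S_t|\le C\alpha^{-9}e^{2\kappa/\alpha}\sum_{i\in\mathcal S^\star}\omega_i,
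\qquad
\mathbb En_{jT}\le\frac1{2\alpha^2}\log\frac{T+1}{1-c}+\frac{2b}\alpha\quad(j\notin\mathcal S^\star).
$$

*Almost surely, $\widehat{\mathcal S}_t=\mathcal S^\star$ for all large $t$.*

*Proof.* With $\varepsilon=\alpha/2$, inequality (4) reads

$$
\mathbb E\sum_{t\le T}\mathbb I(i\notin\mathcal S_t)\{\theta_{it}(\mathcal S_t\cup i)-c-\alpha/2\}\le C\alpha^{-8}e^{2\kappa/\alpha}.
$$

Multiply by $\omega_i$ and sum over $\mathcal S^\star$. By (i), the left side becomes at least $(\alpha/2)\,\mathbb E\sum_{t\le T}|\mathcal S^\star\setminus\mathcal S_t|$. This bounds $b$.

For $j\notin\mathcal S^\star$, condition (ii) gives $\mathrm{FP}_j(T)\ge\alpha\,\mathbb En_{jT}-b$. By (5), $\mathrm{FP}_j(T)\le\frac\alpha2\mathbb En_{jT}+\frac1{4\alpha}\log\frac{T+1}{1-c}$. Comparing the two, as in the self-bounding argument of Zimmert and Seldin (2021), gives the second bound.

Finally, the probability of a play is positive in every state and stays unchanged until a play occurs. Every variable is therefore played infinitely often. Since $b<\infty$, almost surely $\mathcal S_t\supseteq\mathcal S^\star$ for all large $t$. From then on, noise variables have reward probability at most $c-\alpha$. Each signal $i$ has reward probability at least $c+\alpha$, by (i) applied to $\mathcal S_t\setminus i$. The strong law for bounded martingale differences, applied along each variable's plays, completes the proof. ∎

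The expected number of rounds with $\mathcal S_t\ne\mathcal S^\star$ is thus at most $p\log T/(2\alpha^2)$ plus a constant. The corresponding leading term in Theorem 1 of Liu and Ročková (2020) is $8p\log T/\alpha^2$. Their additive constant, however, is only polynomial in $1/\alpha$.

Their Theorem 2 asserts that the *played* subset $\mathcal S_t$ eventually equals $\mathcal S^\star$. This cannot hold if there is a noise variable, because that variable is played infinitely often. Theorem 3 gives the valid form of the statement, for the reported model.

### 5.2 Online Linear Regression

Suppose that batch $t$ consists of $N$ observations $y_t=X_t\beta+\sigma e_t$, with fresh standard normal noise $e_t$ and known $\sigma$. The design $X_t$ is $\mathcal F_{t-1}$-measurable. The matrix $X_t'X_t/N$ has unit diagonal and eigenvalues at least $\lambda_{\min}>0$. The support $\mathcal S^\star$ of $\beta$ has at most $q$ elements, and $|\beta_i|\ge\beta_{\min}$ on it. Reward a variable if its $z$-statistic in the regression on $\mathcal S_t$ exceeds $\sqrt{2\log(8q)}$ in absolute value.

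**Corollary 1.** *If $c=1/(4q)$ and $N\ge2\sigma^2\log(8q)/(\lambda_{\min}\beta_{\min})^2$, then Assumption 1 holds with $\omega_i=1$ and $\alpha=1/(8q)$.*

*Proof.* If $\mathcal S\supseteq\mathcal S^\star$, the statistic of a noise variable is standard normal. It is rewarded with probability at most $1/(8q)$, which is (ii).

Otherwise let $A=\mathcal S^\star\setminus\mathcal S$, and let $N\Sigma$ be the Gram matrix of the columns in $A$ after projecting out those in $\mathcal S$. As a Schur complement, $\Sigma$ satisfies $\Sigma\succeq\lambda_{\min}I$ and $\Sigma_{ii}\le1$. Some $i\in A$ therefore has $|(\Sigma\beta_A)_i|\ge\lambda_{\min}\beta_{\min}$. Its statistic in the regression on $\mathcal S\cup i$ has mean $\sqrt N(\Sigma\beta_A)_i/(\sigma\sqrt{\Sigma_{ii}})$, so it is rewarded with probability at least $1/2$. Since $|A|(c+\alpha)\le3/8$, condition (i) follows. ∎

The fact that *some* omitted signal is visible is standard in the analysis of stepwise methods (e.g. Yang et al., 2016). No particular signal need be visible in every subset. For example, take orthonormal vectors $x_1,x_2,u_3,u_4$, and put $x_3=2x_1+x_2+u_3$ and $x_4=x_1+2x_2+u_4$. Let the mean response be a large multiple of $x_1+x_2$. The statistic of $x_1$ has mean zero in the subset $\{1,3\}$, and that of $x_2$ has mean zero in $\{2,4\}$. Each noise variable is highly significant on its own. All four variables violate strong identifiability, yet Corollary 1 applies after rescaling the columns.

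## 6 Discussion

TVS has sublinear expected regret under every feedback rule, and Theorems 1 and 2 determine the rates. They are much slower than the $\sqrt T$ achieved by the same sampler with full information. The underlying inequality (4) is nevertheless strong enough to give logarithmic regret once the signals have a margin on average.

The guarantees cannot be upgraded from expectation to high probability. Take $c=1/2$ and $T/4$ zeros followed by ones. During the zeros, the expected time spent with $W<T/16$ is below $T/8$. So $W\ge T/16$ at the change point with probability at least $1/2$. With probability bounded away from zero, the variable is then never played again, and the realized regret is linear.

Our results concern the uniform prior and the threshold version of TVS, not the version with known model size. When rewards depend on the subset, Theorem 1 controls the regret of each variable, and comparison with the best subset requires a further condition such as Assumption 1. We have not determined the leading constant in Theorem 2, or whether the exponential factor in Theorem 3 is necessary.

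## References

Agrawal, S. and Goyal, N. (2012). Analysis of Thompson sampling for the multi-armed bandit problem. *COLT*.

Agrawal, S. and Goyal, N. (2013). Further optimal regret bounds for Thompson sampling. *AISTATS*.

Antos, A., Bartók, G., Pál, D. and Szepesvári, C. (2013). Toward a classification of finite partial-monitoring games. *Theoretical Computer Science* 473.

Auer, P., Cesa-Bianchi, N., Freund, Y. and Schapire, R. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing* 32.

Gopalan, A. (2013). Thompson sampling for online learning with linear experts. Preprint.

Grant, J. and Leslie, D. (2021). Apple tasting revisited: Bayesian approaches to partially monitored online binary classification. arXiv:2109.14412.

Helmbold, D., Littlestone, N. and Long, P. (2000). Apple tasting. *Information and Computation* 161.

Lewi, Y., Kaplan, H. and Mansour, Y. (2020). Thompson sampling for adversarial bit prediction. *ALT*. arXiv:1906.09059.

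Liu, Y. and Ročková, V. (2020). Variable selection via Thompson sampling. arXiv:2007.00187.

Morris, R. (1978). Counting large numbers of events in small registers. *Communications of the ACM* 21.

Sellke, M. and Valiant, G. (2026). Thompson sampling is 2-competitive for mistakes. arXiv:2607.12389.

Terenin, A. and Negrea, J. (2025). Bayesian algorithms for adversarial online learning: from finite to infinite action spaces. arXiv:2502.14790.

Wang, S. and Chen, W. (2018). Thompson sampling for combinatorial semi-bandits. *ICML*.

Yang, Y., Wainwright, M. and Jordan, M. (2016). On the computational complexity of high-dimensional Bayesian variable selection. *Annals of Statistics* 44.

Zimmert, J. and Marinov, T. (2024). Incentive-compatible bandits: importance weighting no more. arXiv:2405.06480.

Zimmert, J. and Seldin, Y. (2021). Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research* 22.

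# Appendix

## A Estimates for the Beta Posterior

Write $v=c(1-c)$, $m=(s+1)/(n+2)$ and $x^\pm=\max(\pm x,0)$. Let $D$ be the Kullback–Leibler divergence of $\mathrm{Bernoulli}(s/n)$ from $\mathrm{Bernoulli}(c)$. The beta–binomial identity and Bayes' rule give

$$
\frac1W=\mathbb P\{\mathrm{Bin}(n+1,c)\le s\},\qquad
\frac{W(s+1,f)}{W}=\frac m{m_+},\qquad
\frac{W(s,f+1)}{W}=\frac{1-m}{1-m_+}.\tag{6}
$$

**Lemma 2.** *The following hold, with $n\ge1$ in (b) and (c).*

*(a) $W$ decreases in $s$, and $W\le W(s,f+1)\le W/(1-c)$. Also $\rho$ increases in $s$, and $1/(f+1)\le\rho\le s+1$. In particular, $H\ge\rho Q$.*

*(b) If $x>0$, then $e^{nD}\le W\le(n+1)e^{nD}/(1-c)$ and $2x^2/n\le nD\le\min\{x^2/(vn),\,\kappa x/v\}$. If $x\le0$, then $Q\le2e^{-2x^2/n}/(1-c)$.*

*(c) $1/(x^++\sqrt n)\lesssim m_+-c\le n^{-1/2}+x^-/(vn)$. If $x>0$, then also $m_+-c\le v/x$.*

*(d) $V\lesssim(f+1)W$ and $H\lesssim(f+1)^2W$.*

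*Proof.* (a) The claims about $W$ follow from (6). By likelihood-ratio ordering, $m_+$ increases in $s$ and decreases in $f$. Direct integration gives $\rho(0,f)=1/(f+1)$. On $[c,1]$, the density proportional to $\theta^s$ is stochastically dominated by the one proportional to $(\theta-c)^s$, which gives $\rho(s,0)\le s+1$. The last claim uses $\sum_kd(s+k,f)=Q$.

(b) Let $F=\mathbb P\{\mathrm{Bin}(n,c)\le s\}$, so that $(1-c)F\le1/W\le F$. For $x>0$, the standard binomial bounds are $e^{-nD}/(n+1)\le F\le e^{-nD}$. The three bounds on $D$ are Pinsker's inequality, the $\chi^2$ bound, and convexity on $[0,c]$. For $x\le0$ we have $F\ge1/2$, since the binomial median is at most $\lceil cn\rceil$. Hoeffding's inequality gives $1-1/W\le\mathbb P\{\mathrm{Bin}(n,c)\ge s\}\le e^{-2x^2/n}$.

(c) Given $\theta\ge c$, the log-density of $y=\theta-c$ has derivative $-(x+ny)/\{\theta(1-\theta)\}$ and second derivative at most $-n$. So $y$ is stochastically dominated by the density proportional to $\exp(-xy/v-ny^2/2)$ on $(0,\infty)$. This gives both upper bounds. For the lower bound, put $y_0=(1-c)/\{2(x^++\sqrt n)\}$. On $[0,y_0]$ the derivative is at least $-C/y_0$, so $\mathbb P(y\ge y_0/2)\gtrsim\mathbb P(y<y_0/2)$.

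(d) By (b), $Q(s',f)\lesssim e^{-\eta s'}$ once $s'\ge C(f+1)$. Each of the $O(f+1)$ earlier terms has $d\le Q\le W(s,f)$ and $\rho\lesssim f+1$. ∎

**Lemma 3.** *For $0<\varepsilon<1-c$, let $\Gamma(\varepsilon)$ be the sum of $Q\rho$ over all states with $m_+>c+\varepsilon$. Then $\Gamma(\varepsilon)\lesssim\varepsilon^{-8}e^{\kappa/\varepsilon}$. The states with $n>\varepsilon^{-2}$ contribute $O(\varepsilon^{-6})$.*

*Proof.* If such a state has $x>0$, Lemma 2(c) gives $n<\varepsilon^{-2}$ and $x<v/\varepsilon$. There are $O(\varepsilon^{-4})$ of these states, each with $\rho\lesssim\varepsilon^{-2}$ and $Q\lesssim\varepsilon^{-2}e^{\kappa/\varepsilon}$.

If $x\le0$, then either $n<4\varepsilon^{-2}$ or $|x|\ge vn\varepsilon/2$. In both cases $Q\lesssim e^{-v^2\varepsilon^2n/2}$. These states contribute at most $C\sum_n(n+1)^2e^{-v^2\varepsilon^2n/2}\lesssim\varepsilon^{-6}$. ∎

Splitting the series for $H$ according to whether $m_+>c+\varepsilon$ gives

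$$
H(s,f)\le\frac{\varepsilon}{1-c-\varepsilon}\,Q(s,f)+\sum_{k\ge0}\big(Q\rho\,\mathbb I\{m_+>c+\varepsilon\}\big)(s+k,f).\tag{7}
$$

Each failure moves the state to a new row. Hence the last term of (7), summed over all failures, is at most $\Gamma(\varepsilon)$. Taking $\varepsilon=(1-c)/2$ also shows that $H\lesssim W$, and so

$$
\mathbb E[\Delta V_t\mid\mathcal F_{t-1}]\le C.\tag{8}
$$

## B Proof of Theorem 1

**Upper bounds.** Put $r=\varepsilon/(1-c-\varepsilon)$. By (7),

$$
\mathbb EB_T\le r\,\mathbb E\sum_{t\le T}(1-I_t)(1-\gamma_t)+\Gamma(\varepsilon)
=r\{(1-c)(T-\mathbb En_T)-\mathrm{FN}(T)\}+\Gamma(\varepsilon).
$$

Insert this in (2), and use $V_T\ge0$ and $r(1-c)/(1+r)=\varepsilon$. This proves (4). The choice $\varepsilon=\kappa/(\log T-10\log\log T)$ gives $\mathrm{FN}(T)\le(\kappa+o(1))T/\log T$.

By Lemma 2(a), $\mathbb E\Delta W_t\le c/(1-c)$, so $\mathbb EW_T\le(T+1)/(1-c)$. By Lemma 2(b), $x_T\le(\frac12n_T\log W_T)^{1/2}$. Since $\mathrm{FP}(T)=\mathbb Ex_T$, the Cauchy–Schwarz and Jensen inequalities give (5).

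**Lower bound.** Put $\Lambda=\log T$, $w=T\Lambda^{-1/2}$, $s^*=\lceil\Lambda^{3/4}\rceil$ and $T_1=\lfloor(1-\Lambda^{-1/8})T\rfloor$. Set

$$
\gamma_t=0\quad\text{if }t\le T_1,\ s_{t-1}<s^*\text{ and }W_{t-1}\le w,\qquad \gamma_t=1\quad\text{otherwise}.
$$

Then $W_t\le w/(1-c)$ for all $t$. By (6) and a union bound, $1/W\le(n+1)^s(1-c)^{f+1}$. Failures occur only when $s<s^*$ and $W\le T$, so deterministically

$$
f_t+1\le(1+o(1))\,\Lambda\big/\log\tfrac1{1-c}.
$$

While $t\le T_1$ and $s<s^*$, a success has conditional probability at most $1/w$. Hence $\mathbb P(s_{T_1}\ge s^*)\le T/(ws^*)\to0$, and $\mathbb En_{T_1}=o(T)$. The upper bound at horizon $T_1$ now gives

$$
\mathbb E\sum_{t\le T_1}(1-I_t)(1-\gamma_t)=(1-c)(T_1-\mathbb En_{T_1})-\mathrm{FN}(T_1)\ge(1-c-o(1))T.
$$

As $H\ge Q/(f+1)$, it follows that $\mathbb EB_T\ge(\kappa-o(1))T/\Lambda$.

It remains to bound $\mathbb EV_T$. After the first time that $t=T_1$ or $s_t=s^*$, at least $T\Lambda^{-1/8}$ rounds remain. All of them have reward one, and each is played with probability at least $(1-c)/w$. By Chernoff's bound they produce at least $\lceil\Lambda^{1/4}\rceil$ successes, except with probability $e^{-\Lambda^{1/4}}$.

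During the first $\lceil\Lambda^{1/4}\rceil$ of these successes, $s\le2s^*$. If $W\ge T^{1/2}$, then $f\gtrsim\Lambda$, because $W\le(1-c)^{-f-1}$. A success then multiplies $W$ by $m/m_+\le m/c\le1/2$. Thus $\mathbb EW_T\lesssim T^{1/2}+w2^{-\Lambda^{1/4}}$. Lemma 2(d) gives $\mathbb EV_T=o(T/\Lambda)$, and (2) completes the proof. ∎

## C Proof of Theorem 2

Under an oblivious rule, the regret is an average of regrets for deterministic sequences $\gamma\in\{0,1\}^T$. It suffices to consider these. We call round $t$ a *zero* if $\gamma_t=0$. Let $T$ be large and write

$$
\Lambda=\log T,\qquad K=\log\Lambda,\qquad\lambda=\log K,\qquad\chi=\min\{1,\sqrt{\Lambda/n}\}.
$$

### C.1 States with Long Waiting Times

**Lemma 4.** *(a) Suppose $n\le\Lambda^5$ and $W\ge T^{1/4}$. Then $\rho\lesssim\chi/\Lambda$, and both $1-W(s+1,f)/W$ and $W(s,f+1)/W-1$ are $\gtrsim\chi$. If also $W\le T^2$, both are $\lesssim\chi$.*

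*(b) Suppose $n\le\Lambda^4$. Then $V\lesssim W/\chi+T^{1/3}$ and $H\lesssim W\chi/\Lambda+T^{1/3}$. If also $W\le T^2$, then $W\lesssim\chi V+T^{1/3}$.*

*Proof.* (a) Lemma 2(b) gives $x\gtrsim\sqrt{n\Lambda}$, and $x\le\sqrt{n\Lambda}$ if $W\le T^2$. In particular, $n\gtrsim\Lambda$ and $\chi\asymp\sqrt{\Lambda/n}$. By Lemma 2(c), $m_+-c\le v/x\lesssim\chi/\Lambda$. Since $c-m=(x+2c-1)/(n+2)$, we get $m_+-m\asymp x/n$. Now use (6).

(b) States $(s+k,f)$ with $W\ge T^{1/4}$ have $x>0$, so $n+k\le n/(1-c)$. By (a), along this part of the row $W$ decays geometrically at rate $\gtrsim\chi$, and $\rho\lesssim\chi/\Lambda$. By Lemma 2(d), the rest of the row contributes $O(\Lambda^8T^{1/4})$ to $V$ and $H$. If $T^{1/3}\le W\le T^2$, then (a) shows that $W$ falls by at most half over the first $\lceil\eta/\chi\rceil$ states of the row. Hence $V\gtrsim W/\chi$. ∎

When $n\le\Lambda^4$, the next increment of $B$ has conditional mean at most $H/W\lesssim\chi/\Lambda+T^{1/3}/W$. The expected sum of $1/W$ over such rounds is the expected number of plays among them, which is at most $\Lambda^4+1$. For the other rounds, apply (7) and the second claim of Lemma 3 with $\varepsilon=\Lambda^{-2}$. Thus, from any initial state,

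$$
\mathbb EB_T\lesssim\frac1\Lambda\sum_{t<T}\mathbb E\chi_t+\frac T{\Lambda^2}\lesssim\frac T\Lambda.\tag{9}
$$

### C.2 The Lower Bound

Take $\bar n=\lceil\Lambda K^2\rceil$ ones, then $\tau=\lfloor\eta_0T\rfloor$ zeros, then ones until time $T$. The small constant $\eta_0$ is chosen last. Put $w=\tau/K$. Each block has one exceptional event.

*First block.* Each round is played with probability at least $1-c$. So the block ends with $s\ge(1-c)\bar n/2$, except with probability $O(\Lambda^{-2})$.

*Second block.* For such $s$, every state with $W\le T^2$ has $cn-s\le\sqrt{n\Lambda}$ by Lemma 2(b). Hence $n\asymp\bar n$ and $\chi\asymp1/K$, and Lemma 2(c) gives $\rho\gtrsim1/(K\Lambda)$. Let $k=\lceil6K\rceil$. The exceptional event is that $k$ plays are made from states with $W\ge w$. Its probability is at most $\binom\tau kw^{-k}\le(eK/k)^k\le\Lambda^{-2}$. Each such play multiplies $W$ by at most $1+C/K$. So, up to and including the $k$th, $W\le C_1w$ and $V\le(1-c)C_2\tau$, where $C_1$ and $C_2$ do not depend on $\eta_0$.

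*Third block.* The number of unplayed rounds is at most a sum of independent geometric variables. Their means are at most $C_1w$ and add up to at most $C_2\tau$. With $u=1/(4C_1w)$, such a variable with mean $Q$ has exponential moment $\{1-Q(e^u-1)\}^{-1}\le e^{4uQ}$. The probability of more than $T/4$ unplayed rounds is therefore at most $\exp\{u(4C_2\tau-T/4)\}$, which is below $e^{-2K}=\Lambda^{-2}$ for small $\eta_0$. Otherwise $s_T\ge T/4$, so $W_T\lesssim1$ and $V_T\lesssim\bar n$.

The first exceptional event to occur is detected at a stopping time at which $V\lesssim T$. By (8), $\mathbb EV_T\lesssim T\Lambda^{-2}+\bar n$. Outside these events, the second block has $\tau-O(\bar n)$ unplayed rounds. Since $H\ge\rho Q$,

$$
\mathbb EB_T\ge\mathbb E\sum_t(1-I_t)(1-\gamma_t)\rho_{t-1}\gtrsim\frac T{K\Lambda}.
$$

The lower bound follows from (2).

### C.3 Two Lemmas for the Upper Bound

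Put $L=\lceil T/K^7\rceil$. The first lemma says that a fixed sequence cannot keep both $n$ and $W$ small for long.

**Lemma 5.** *Start from any state at any time before $T/2$, and let $n^*\le\Lambda K^2$. Let $\zeta$ be the number of rounds until $W\ge L$ or $n>n^*$. Then $\mathbb P(\zeta>T/K)\lesssim K^{-3/2}$.*

*Proof.* Assume $\zeta>0$. Run an independent copy, marked with primes, from the same state and on the same sequence. Put $Z=(V+x)-(V'+x')$ and $\xi=\min\{\zeta,\zeta',\lceil T/K\rceil\}$. The terms $G_t$ in (3) cancel, so $\Delta Z$ has the same conditional mean as $\Delta B-\Delta B'$.

A play changes $V+x$ by at least $\min(c,1-c)W$ in absolute value. Hence $\Delta Z$ has conditional variance $\gtrsim Q+Q'$. By Lemma 4(b), before and after each step up to time $\xi$,

$$
|Z|\lesssim K(W+W')+T^{1/3}\lesssim KL,
$$

where $W$ and $W'$ are the values before the step.

Let $z_0=T\Lambda^{-3}$, and define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(z)=1/(|z|+z_0)$. On the range of $Z$ we have $|\phi'|\lesssim K$ and $\phi\lesssim K^2L$. Expand each increment of $\phi(Z)$ by Taylor's formula. By (9), the first-order terms have total expectation $O(KT/\Lambda)$. The remainders are nonnegative, and have conditional mean $\gtrsim1/K$ whenever $W\ge z_0$. The expected number of rounds before $\xi$ with $W<z_0$ is at most $(n^*+1)z_0\le T/\Lambda$. Therefore

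$$
\mathbb E\xi\lesssim K(K^2L+KT/\Lambda)+T/\Lambda\lesssim T/K^4 .
$$

By independence, $\mathbb P(\zeta>T/K)^2\le\mathbb P(\xi\ge T/K)\lesssim K^{-3}$. ∎

The second lemma bounds from below the chance that a variable is discarded for the rest of the run.

**Lemma 6.** *Let $1/K\le\delta\le1$ and $T/K^8\le w\le\delta T/3$. Suppose that $n_t\le2\Lambda/\delta^2$ and $W_t\ge w$, and that the next $r\le T-t$ rounds contain at least $\nu\ge\Lambda$ zeros. Then, with $k=\lceil C\delta^{-1}\log(\delta T/w)\rceil$,*

$$
\mathbb P(W_T\ge T/K\mid\mathcal F_t)\ge e^{-2/\delta-2r/w}\Big(\frac{\nu}{k\delta T}\Big)^k .
$$

*Proof.* Note that $1/\delta\le k\le\Lambda$. By Lemma 4(a), each of $k$ consecutive failures multiplies $W$ by at least $1+\eta\delta$. So the least number $k'$ of failures that raises $W$ to $\delta T$ satisfies $k'\le k$. Choose any $k'$ of the $\nu$ zeros. The probability that these are the only rounds played in $(t,T]$ is at least

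$$
(\delta T)^{-k'}(1-1/w)^r\{1-1/(\delta T)\}^T.
$$

Sum over the $\binom\nu{k'}\ge(\nu/k)^{k'}$ choices, and use $\nu\le k\delta T$. ∎

### C.4 The Upper Bound

If $\mathbb EV_T>T\Lambda^{-1/2}$, then $\mathrm{FN}(T)<0$ by (2) and (9). We may therefore assume the opposite. As $V\ge(1-c)Q$, Markov's inequality gives

$$
\mathbb P(W_T\ge T/K)<e^{-K/3}.\tag{10}
$$

We show that (10) forces $\chi_t$ to fall quickly. Put $\tau_0=\lceil T/K\rceil$.

**Lemma 7.** *Under (10), $\mathbb P(\chi_{\tau_0}\ge\lambda^3/K)\le1/K$.*

*Proof.* Suppose not, and put $\delta=\lambda^3/K$ and $n^*=\Lambda/\delta^2$. By Lemma 5, with probability at least $1/(2K)$ the process $W$ first reaches $L$ at a time $\zeta\le\tau_0$ with $n_\zeta\le n^*$. Round $\zeta$ is a zero played from a state with $W\ge(1-c)L$. So any given round is this crossing time with probability $O(1/L)$.

Call a zero *isolated* if fewer than $\nu=\lceil L/K^9\rceil$ of the next $L$ rounds are zeros. Any $L$ consecutive rounds contain at most $\nu$ isolated zeros, so there are $O(\nu K^6)$ of them up to time $\tau_0$. The crossing occurs at one of them with probability $O(K^{-3})$.

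At any other crossing, apply Lemma 6 with $w=r=L$. Here $k\lesssim K/\lambda^2$ and $\nu/(k\delta T)\ge K^{-17}$. We obtain $\mathbb P(W_T\ge T/K)\ge e^{-o(K)}$, contradicting (10). ∎

**Lemma 8.** *There is a constant $A$ such that, under (10), for $A\le y\le\lambda^3$ and $\tau=\lceil T/y^2\rceil$,*

$$
\mathbb P(\chi_\tau\ge y/K)\le\lambda^{-3}.
$$

*Proof.* Put $\delta=y/K$, $n^*=\Lambda/\delta^2$ and $\varepsilon=K^{-1/4}$. Suppose that the event $\mathcal A=\{n_\tau\le n^*\}$ has probability above $\lambda^{-3}$. All estimates below are uniform in $y$.

*Step 1: a starting point.* Let $\sigma$ be the first $t\ge\tau_0$ with $W_t\ge L$ or $n_t>n^*$. By Lemma 5, Lemma 7, and (8) with Markov's inequality, respectively, the events

$$
\{\sigma>2\tau_0\},\qquad\{\chi_{\tau_0}\ge\lambda^3/K\},\qquad\{V_{\min(\sigma,2\tau_0)}>\varepsilon\tau\}
$$

have probability $o(\lambda^{-3})$. So, with probability at least $\lambda^{-3}/2$, the history up to $\sigma$ satisfies

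$$
\sigma\le2\tau_0,\quad n_\sigma\le n^*,\quad\chi_\sigma<\lambda^3/K,\quad L\lesssim V_\sigma\le\varepsilon\tau,\quad\mathbb P(\mathcal A\mid\mathcal F_\sigma)\ge\lambda^{-3}/4 .
$$

Condition on such a history and put $U=V_\sigma$. For $0\le j\le\tau-\sigma$, let $G_j$, $M_j$ and $B_j$ now denote sums over rounds $\sigma+1,\dots,\sigma+j$. By (3),

$$
|V_{\sigma+j}-(U-G_j+M_j+B_j)|\le n_{\sigma+j}.\tag{11}
$$

*Step 2: a constraint on the sequence.* Fix $j$, and stop $M$ when $n>n^*$ or $W>T^2$. Before that time, $W\lesssim V\lambda^3/K+T^{1/3}$ by Lemma 4(b). By (8), the stopped variable $M_j$ has variance $\lesssim j(U+j)\lambda^3/K$.

Each of the following events therefore has conditional probability $o(\lambda^{-3})$:

- the stopped $M_j$ exceeds $\varepsilon(U+j)/3$, by Chebyshev's inequality;
- $B_j>\varepsilon U/3$, by (9);
- $W$ exceeds $T^2$ at some time, since this requires a play from a state with $W\ge(1-c)T^2$.

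Some outcome in $\mathcal A$ avoids all three. For that outcome, (11) and $V\ge0$ give $G_j\le U+\varepsilon(U+j)$. Both sides are nonrandom given our history. Average this inequality with $G_j\le j$, using weights $1-2\varepsilon$ and $2\varepsilon$, to get

$$
G_j\le(1-\varepsilon)U+3\varepsilon j\qquad(0\le j\le\tau-\sigma).\tag{12}
$$

The number of zeros in $(\sigma,\tau]$ is $(1-c)(\tau-\sigma)-G_{\tau-\sigma}\ge(1-c-o(1))\tau$. With $J=\lfloor(1-c)\tau/2\rfloor$, at least $(1-c)\tau/4$ of them come after time $\sigma+J$.

*Step 3: raising $W$ to order $\delta\tau$.* Put $Z_j=\varepsilon U/2+M_j-3\varepsilon j$. Suppose that $n_{\sigma+j}\le2n^*$ and $Z_j>0$. Then (11) and (12) give $V_{\sigma+j}\ge Z_j+\varepsilon U/4$. By Lemma 4(b), for a constant $0<\eta_1\le1$,

$$
W_{\sigma+j}\ge\eta_1\delta Z_j,\qquad W_{\sigma+j}\ge T/K^9 .\tag{13}
$$

We use the inequality

$$
\{(1+u)^+\}^k\ge1+ku+\tfrac1{11}\min\{k^2u^2,\,k|u|\}\qquad(k\ge2,\ u\in\mathbb R).
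$$

It holds because the left side is convex, with second derivative at least $k^2/(2e)$ on $|u|\le1/k$. Apply it with $u=(Z_{j+1}-Z_j)/Z_j$, which has conditional mean $-3\varepsilon/Z_j$. A play has probability $1/W$ and makes $|u|\gtrsim W/Z_j$. For $k\le k_1:=\lfloor1/\delta\rfloor$, the minimum therefore has conditional mean at least a constant times

$$
\frac k{Z_j}\min\Big\{\frac{kW}{Z_j},1\Big\}\gtrsim\frac{\delta k^2}{Z_j}.
$$

This dominates the linear term once $k\ge k_0:=\lceil C\varepsilon/\delta\rceil$. So there is a constant $\eta_2>0$ with

$$
\mathbb E[(Z_{j+1}^+)^k\mid\mathcal F_{\sigma+j}]\ge Z_j^k+\eta_2\delta k^2Z_j^{k-1}\qquad(k_0\le k\le k_1).\tag{14}
$$

Put $z^*=\eta_3\tau$, $w=\eta_1\delta z^*$ and $\mu=\eta_2\delta k_1^2/(2z^*)$. Choose the constant $\eta_3$ small enough that $(1+\mu)^J\ge e^{5/\delta}$. Let $\xi$ be the first $j$ at which

$$
W_{\sigma+j}\ge w,\quad\text{or}\quad Z_j\le0,\quad\text{or}\quad n_{\sigma+j}>2n^*-1,\quad\text{or}\quad j=J.
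$$

Before $\xi$ we have $Z_j<z^*$ by (13), and each step has size at most $w+1$. Hence $Z_\xi\le2z^*$. Define

$$
a_k(z)=\frac{(k_1^2z^+/z^*)^k}{(k!)^2},\qquad\psi=\sum_{k=k_0}^{k_1}a_k .
$$

For $0<z\le z^*$ we have $k^2a_k(z)/z=k_1^2a_{k-1}(z)/z^*$ and $a_{k_1}(z)\le a_{k_1-1}(z)$. By (14), $(1+\mu)^{-j}\psi(Z_j)$ is therefore a submartingale up to time $\xi$. Moreover,

$$
\psi(Z_0)\ge(Z_0/z^*)^{k_0}\ge K^{-8k_0}=e^{-o(1/\delta)},\qquad\psi(2z^*)\le e^{2\sqrt2\,k_1}\le e^{3/\delta}.
$$

Stopping because $n>2n^*-1$ requires at least $\Lambda$ plays, each of probability at most $K^9/T$ by (13). This has probability at most $e^{-\Lambda}$. Optional stopping now gives

$$
e^{-o(1/\delta)}\le e^{3/\delta}\big\{\mathbb P(W_{\sigma+\xi}\ge w\mid\mathcal F_\sigma)+e^{-\Lambda}+e^{-5/\delta}\big\}.
$$

Hence $\mathbb P(W_{\sigma+\xi}\ge w\mid\mathcal F_\sigma)\ge e^{-4/\delta}$.

*Step 4: the contradiction.* On this event, apply Lemma 6 at time $\sigma+\xi$. We have $w\asymp\delta\tau$, and by Step 2 we can take $r\le\tau$ and $\nu\asymp\tau$. Then $k\asymp\delta^{-1}\log y$ and $\nu/(k\delta T)\gtrsim y^{-3}$. Removing the conditioning,

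$$
\mathbb P(W_T\ge T/K)\ge\tfrac12\lambda^{-3}\exp\{-CK(\log y)^2/y\}.
$$

For $y\ge A$ with $A$ large enough, this contradicts (10). ∎

We can now finish. Since $\chi_t$ is nonincreasing, Lemmas 7 and 8 give

$$
\sum_{t<T}\mathbb E\chi_t=\frac1K\int_0^K\sum_{t<T}\mathbb P(\chi_t\ge y/K)\,dy
\lesssim\frac1K\Big\{AT+\int_A^{\lambda^3}\Big(\frac T{y^2}+\frac T{\lambda^3}\Big)dy+K\cdot\frac TK\Big\}\lesssim\frac TK .
$$

By (2) and (9), $\mathrm{FN}(T)\lesssim T/(K\Lambda)$. This proves Theorem 2. ∎
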